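\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\PPP}{\mathcal{P}}

\title{Universal prediction by stationary strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vovk proved that a single prediction algorithm can match the average loss of every continuous stationary prediction strategy on every sequence. His algorithm is not itself stationary: it has to know the time. We show that the clock can be removed. For each $\epsilon>0$ we construct a stationary strategy of the first Baire class whose regret to any continuous stationary strategy, over any $N$ consecutive rounds, is at most $\epsilon N+O(1)$. Any countable family of continuous non-stationary strategies can be added to the benchmark class, and we find the asymptotically optimal additive constant. With the axiom of choice a stationary strategy attains $\epsilon=0$. These results are sharp: except in trivial games, no Borel stationary strategy attains $\epsilon=0$, and no continuous one attains small $\epsilon$.
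\end{abstract}

\section{Introduction}

The subject of this paper is universal prediction of individual sequences, surveyed in \cite{CBL}. Vovk \cite{V} argued that a prediction strategy should not depend on the arbitrary origin of time, and he constructed an algorithm competitive with all continuous strategies of this kind. As he points out, that algorithm fails his own requirement, since it counts the rounds from the start of the game. Our aim is to strengthen his theorem by making the universal strategy stationary too.

Stationary strategies with small regret are known when the complexity of the competitors is bounded in advance \cite{FH,SV}. They have finite memory, and we will see that finite memory cannot suffice against all continuous stationary strategies. The main new tool is Lemma~\ref{lem:main}, which turns any continuous time-dependent strategy into a Borel stationary one. Its proof combines infinitely many time scales in such a way that the predictions converge for every infinite past.

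Section~\ref{sec:results} contains the definitions and Theorems \ref{thm:universal}--\ref{thm:general}, and Sections \ref{sec:proof-main}--\ref{sec:proof-general} contain the proofs. Section~\ref{sec:discussion} compares the results with earlier work, and Section~\ref{sec:conclusion} states an open question.

\section{Main results}\label{sec:results}

We use the game of \cite{V}, with signal space $\X$, observation space $\Y$, prediction space $\Gamma$ (all non-empty), and loss function $\lambda:\Gamma\times\Y\to\mathbb{R}$.

\medskip
\noindent\textsc{Prediction protocol}
\begin{tabbing}
\qquad\=\qquad\=\kill
Reality chooses the past, $(x_n,y_n)\in\X\times\Y$ for all $n\le0$.\\
FOR $n=1,2,\ldots$:\\
\>Reality reveals a signal $x_n\in\X$.\\
\>Predictor chooses a prediction $\gamma_n\in\Gamma$.\\
\>Reality reveals an observation $y_n\in\Y$, and Predictor loses $\lambda(\gamma_n,y_n)$.\\
END FOR.
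\end{tabbing}

A \emph{play} is a biinfinite sequence $(x_n,y_n)_{n\in\mathbb{Z}}$. Its \emph{histories}
$\sigma_n:=(\ldots,x_{n-1},y_{n-1},x_n)$
belong to $\Sigma:=(\X\times\Y)^\infty\times\X$, which carries the product topology. A \emph{prediction strategy} is a function $A:\Sigma\times\{1,2,\ldots\}\to\Gamma$; it predicts $A(\sigma_n,n)$ on round $n$. It is \emph{stationary} if it ignores its second argument, and then we regard it as a function on $\Sigma$. A stationary strategy is \emph{of the first Baire class} if it is the pointwise limit of a sequence of continuous stationary strategies. Such a strategy is Borel.

Let $I$ be a finite non-empty interval of integers. For a stationary $S$, an arbitrary strategy $A$, and an integer $s<\min I$, set
\[
L_I(S):=\sum_{n\in I}\lambda(S(\sigma_n),y_n),\qquad
L_I(A,s):=\sum_{n\in I}\lambda(A(\sigma_n,n-s),y_n).
\]
The second quantity is the loss of $A$ when the origin of time is put at $s$. We abbreviate $L_N(A):=L_{\{1,\ldots,N\}}(A,0)$. For $\epsilon\ge0$, call $A$ \emph{$\epsilon$-universal} if
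\begin{equation}\label{eq:universal}
\limsup_{N\to\infty}\frac{L_N(A)-L_N(D)}{N}\le\epsilon
\end{equation}
for all plays and all continuous stationary $D$. The $0$-universal strategies are the \emph{CS universal} strategies of \cite{V}.

Except in Theorem~\ref{thm:general} and its proof, we impose the \emph{standard conditions}:
\begin{itemize}
\item $\X$ and $\Y$ are compact metric spaces;
\item $\Gamma$ is a compact convex subset of a Banach space;
\item $\lambda$ is continuous, convex in the prediction, and (after rescaling) takes values in $[0,1]$.
\end{itemize}
Vovk's main theorem says that under these conditions a CS universal strategy exists (\cite{V}, Theorem 1). His strategy is continuous (\cite{V}, Section 7).

\subsection*{Stationary universal strategies}

\begin{theorem}\label{thm:universal}
For each $\epsilon>0$ there is a stationary strategy $S$ of the first Baire class with the following property. For every continuous stationary strategy $D$ there is a constant $C\ge0$ such that, for all plays and all intervals $I$,
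\[
L_I(S)\le L_I(D)+\epsilon|I|+C.
\]
In particular, $S$ is $\epsilon$-universal.
\end{theorem}

The constant does not depend on the infinite past or on the position of $I$.

\begin{remark*}
Vovk's theorem follows by using a clock to decrease $\epsilon$. Let $S_i$ correspond to $\epsilon=1/i$, let $D_1,D_2,\ldots$ be uniformly dense among the continuous stationary strategies, and let $C_{i,k}$ be the constant for $S_i$ and $D_k$. Choose $0=t_0<t_1<\cdots$ with $t_i\ge i\sum_{j\le i+1}\sum_{k\le i}C_{j,k}$, and follow $S_{i+1}$ when $t_i<n\le t_{i+1}$. The regret to each $D_k$ is at most $o(N)$, and by density the same holds for each $D$.
\end{remark*}

\subsection*{Competing with non-stationary strategies}

Theorem~\ref{thm:universal} will be deduced from an explicit bound in which the competitors may use the clock.

\begin{theorem}\label{thm:pool}
Let $A_1,A_2,\ldots$ be a finite or infinite sequence of continuous prediction strategies, not necessarily stationary. Let $q_1,q_2,\ldots$ be positive weights with sum $1$, and let $\epsilon,\delta\in(0,1]$. There is a stationary strategy $S$ of the first Baire class such that, for all plays, all $k$, and all $N$,
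\begin{equation}\label{eq:pool}
L_N(S)\le L_N(A_k)+\epsilon N+\frac{1+\delta}{8\epsilon}\ln\frac{2}{\delta\epsilon^2q_k}.
\end{equation}
\end{theorem}

Since the play can be shifted, $S$ competes with each $A_k$ for all choices of the origin of time at once. The last term of \eqref{eq:pool} is asymptotically optimal, including the factor $1/8$ and the exponent in $\epsilon^2$.

\begin{theorem}\label{thm:lower}
There exist a game satisfying the standard conditions and continuous strategies $A_1,A_2,\ldots$ for which the following holds. Let $\delta\in(0,1)$, let $\epsilon>0$ be smaller than a threshold depending only on $\delta$, and let $K\ge1$. If a stationary strategy $S$, measurable or not, satisfies
\begin{equation}\label{eq:assumed}
L_N(S)\le L_N(A_k)+\epsilon N+c
\end{equation}
for all plays, all $k\le K$, and all $N$, then
\[
c\ge\frac{1-\delta}{8\epsilon}\ln\frac{K}{\epsilon^2}.
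\]
\end{theorem}

For comparison, exponential weighting started at a known origin achieves $c=\frac{1}{8\epsilon}\ln K$ (\cite{CBL}, Theorem 2.2). Thus the effect of stationarity is to replace $K$ by $K/\epsilon^2$.

\subsection*{Exact universality}

The next theorem contains Vovk's theorem, with his inequality unchanged.

\begin{theorem}\label{thm:exact}
Let $\Pi\subseteq\Sigma$ and $\epsilon>0$. There is an $\epsilon$-universal stationary strategy that satisfies \eqref{eq:universal} with $0$ in place of $\epsilon$ for all continuous stationary $D$ and all plays with $\sigma_0\in\Pi$. If $\Pi$ is countable, this strategy can be chosen Borel. Taking $\Pi=\Sigma$ gives a CS universal stationary strategy.
\end{theorem}

For $\Pi=\Sigma$ the proof is non-constructive. To see that this cannot be helped, define
\[
e(\gamma,y):=\lambda(\gamma,y)-\min_{\gamma'\in\Gamma}\lambda(\gamma',y),
\qquad
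\kappa:=\min_{\gamma\in\Gamma}\max_{y\in\Y}e(\gamma,y).
\]
A constant prediction attaining the last minimum is $\kappa$-universal. The case $\kappa=0$ is trivial: one prediction is then optimal for all observations.

\begin{theorem}\label{thm:negative}
Suppose $\kappa>0$.
\begin{enumerate}
\item[(a)] No continuous stationary strategy is $\epsilon$-universal for any $\epsilon<\kappa$.
\item[(b)] No Borel stationary strategy is CS universal.
\end{enumerate}
\end{theorem}

So, in every non-trivial game, we know exactly for which $\epsilon$ an $\epsilon$-universal stationary strategy exists in each of the following classes.
\begin{center}
\begin{tabular}{ll}
\hline
stationary strategies & attainable values\\
\hline
continuous & $\epsilon\ge\kappa$\\
first Baire class, or Borel & $\epsilon>0$\\
arbitrary & $\epsilon\ge0$\\
\hline
\end{tabular}
\end{center}

\subsection*{Randomized and non-compact cases}

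Theorems 2--4 of \cite{V} can be strengthened in the same way. A \emph{randomized} strategy takes values in the space $\PPP(\Gamma)$ of Borel probability measures, with the topology of weak convergence. A stationary randomized $S$ is $\epsilon$-universal if, for all plays and all continuous stationary randomized $D$,
\[
\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\bigl(\lambda(g_n,y_n)-\lambda(d_n,y_n)\bigr)\le\epsilon
\quad\text{a.s.},
\]
where all $g_n\sim S(\sigma_n)$ and $d_n\sim D(\sigma_n)$ are independent.

For non-compact $\X$ and $\Y$, universality is required, as in \cite{V}, only on plays whose sets of signals and of observations are precompact (have compact closures). The loss function is \emph{large at infinity} if for each $y^*\in\Y$ and each real $M$ there are a neighborhood $O$ of $y^*$ and a compact $C\subseteq\Gamma$ such that $\lambda>M$ on $(\Gamma\setminus C)\times O$.

\begin{theorem}\label{thm:general}
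Let $\lambda$ be continuous and $\epsilon\ge0$. An $\epsilon$-universal stationary strategy exists in each of the following cases:
\begin{enumerate}
\item[(a)] $\X$, $\Y$, and $\Gamma$ are compact metric spaces, and strategies are randomized;
\item[(b)] $\X$ and $\Y$ are locally compact metric spaces, $\Gamma$ is a convex subset of a Banach space, and $\lambda$ is large at infinity and convex in the prediction;
\item[(c)] $\X$ and $\Y$ are locally compact metric spaces, $\Gamma$ is a metric space, $\lambda$ is large at infinity, and strategies are randomized.
\end{enumerate}
For $\epsilon>0$ the strategy can be chosen of the first Baire class in case (a). In cases (b) and (c) it can be chosen Borel on $(X\times Y)^\infty\times X$ for all compact $X\subseteq\X$ and $Y\subseteq\Y$.
\end{theorem}

\section{Proof of Theorems \ref{thm:universal} and \ref{thm:pool}}\label{sec:proof-main}

Fix a continuous prediction strategy $A$. For a play and an interval $I$, let
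\[
\Lambda_I:=\sup_{s<\min I}L_I(A,s)
\]
be the loss of $A$ over $I$ for the worst choice of the origin of time.

\begin{lemma}\label{lem:main}
For each integer $b\ge4$ there is a stationary strategy $S$ of the first Baire class such that, for all plays and all intervals $I$,
\[
L_I(S)\le\Lambda_I+19|I|/b.
\]
\end{lemma}

Most of this section is devoted to this lemma. Averaging over $m$ origins of time works for intervals much shorter than $m$, but the averages need not converge as $m\to\infty$. We will therefore let an average over a longer period replace the current strategy only to the extent that it has been doing noticeably better. Each replacement reduces the loss, so on a typical round there are few of them. This allows us to stop replacing with a small probability each time, which forces convergence on every history.

\subsection*{Averaging over the origin of time}

The following averaging is the \textsc{AverageRestart} construction of Schneider and Vodrahalli \cite{SV}.

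\begin{lemma}\label{lem:average}
The continuous stationary strategy $\bar A_m(\sigma):=\frac1m\sum_{t=1}^mA(\sigma,t)$ satisfies $L_I(\bar A_m)\le\Lambda_I+|I|^2/m$.
\end{lemma}

\begin{proof}
Let $N:=|I|$. We may assume $m\ge N$, since otherwise $N^2/m>N$. By convexity, $mL_I(\bar A_m)$ is at most the sum of $\lambda(A(\sigma_n,n-s),y_n)$ over the $mN$ pairs $(n,s)$ with $n\in I$ and $1\le n-s\le m$. There are $m-N+1$ values of $s$ with $I\subseteq\{s+1,\ldots,s+m\}$, and each contributes at most $\Lambda_I$. The remaining $N(N-1)$ pairs contribute at most $1$ each.
\end{proof}

\subsection*{Merging two stationary strategies}

We next merge two strategies, charging a fee of $1/b$ for the weight given to the second. The method is online gradient descent \cite{Z}. A small quadratic term makes it forget its initial state, so that it can be run from the infinite past.

\begin{lemma}\label{lem:merge}
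Let $G$ and $F$ be continuous stationary strategies, and let $\tau\ge b\ge4$. There is a continuous $w:\Sigma\to[0,1]$ such that, with $G':=(1-w)G+wF$, for all plays, all $n$, and all $I$,
\begin{align}
|w(\sigma_{n+1})-w(\sigma_n)|&\le2/\tau,\label{eq:slow}\\
L_I(G')+\frac1b\sum_{n\in I}w(\sigma_n)&\le L_I(G)+\frac{2|I|}{\tau}+\frac\tau2,\label{eq:fee}\\
L_I(G')&\le L_I(F)+\frac{4|I|}{b}+\frac\tau2.\label{eq:follow}
\end{align}
\end{lemma}

\begin{proof}
Put $r_n:=\lambda(F(\sigma_n),y_n)-\lambda(G(\sigma_n),y_n)\in[-1,1]$ and
\[
f_n(u):=r_nu+\frac1b\Bigl(u+\frac{u^2}{2}\Bigr),\qquad u\in[0,1].
\]
The function $f_n$ is convex, and $|f_n'|\le2$. Let $\phi_n(u)$ be the point of $[0,1]$ nearest to $u-f_n'(u)/\tau$. Then $\phi_n$ is a contraction with coefficient $\beta:=1-1/(b\tau)$.

The number $\phi_{n-1}\circ\cdots\circ\phi_{n-m}(0)$ is a continuous function of $\sigma_n$, and this function does not depend on $n$. It changes by at most $\beta^m$ when $m$ is increased by $1$. Hence it converges uniformly, as $m\to\infty$, to a continuous function $w(\sigma_n)$. The numbers $u_n:=w(\sigma_n)$ satisfy $u_{n+1}=\phi_n(u_n)$, which gives \eqref{eq:slow}.

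For any $u\in[0,1]$,
\[
(u_{n+1}-u)^2\le(u_n-u)^2-\frac2\tau f_n'(u_n)(u_n-u)+\frac4{\tau^2}.
\]
Using $f_n(u_n)-f_n(u)\le f_n'(u_n)(u_n-u)$ and summing over $I$, we get
\[
\sum_{n\in I}f_n(u_n)\le\sum_{n\in I}f_n(u)+\frac{2|I|}\tau+\frac\tau2.
\]
Convexity of $\lambda$ gives $L_I(G')\le L_I(G)+\sum_{n\in I}r_nu_n$. Therefore
\[
L_I(G')+\frac1b\sum_{n\in I}u_n\le L_I(G)+\sum_{n\in I}f_n(u)+\frac{2|I|}\tau+\frac\tau2.
\]
The choice $u=0$ yields \eqref{eq:fee}. The choice $u=1$ yields \eqref{eq:follow}, since $\sum_{n\in I}f_n(1)=L_I(F)-L_I(G)+3|I|/(2b)$ and $\tau\ge b$.
\end{proof}

\subsection*{Merging infinitely many time scales}

\begin{lemma}\label{lem:scales}
Let $b\ge4$, and let $\tau_1,\tau_2,\ldots$ be integers with $\tau_1\ge b$ and $\tau_{j+1}\ge2\tau_j$. There is a stationary strategy $S$ of the first Baire class such that
\[
L_I(S)\le\Lambda_I+17|I|/b
\]
for all plays and all $I$ for which no $\tau_j$ lies in the open interval $(|I|/b,\,b|I|)$.
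\end{lemma}

\begin{proof}
Set $F_j:=\bar A_{\tau_{j+1}}$ for $j\ge0$, and $G_0:=F_0$. For $j\ge1$ apply Lemma~\ref{lem:merge} to $G_{j-1}$, $F_j$, and $\tau_j$, obtaining $w_j$ and
\[
G_j:=(1-w_j)G_{j-1}+w_jF_j.
\]
Let $\theta:=b^{-2}$ and, for $j,M\ge0$,
\[
P_j:=\prod_{i=1}^j(1-\theta w_i),\qquad
S_M:=\sum_{j=1}^M(P_{j-1}-P_j)G_j+P_MG_M.
\]
The coefficients are continuous, non-negative, and sum to $1$, so each $S_M$ is a continuous stationary strategy. For $M\ge1$,
\[
S_M-S_{M-1}=P_{M-1}(G_M-G_{M-1})=\frac{P_{M-1}-P_M}{\theta}\,(F_M-G_{M-1}).
\]
It follows that, for every $\sigma\in\Sigma$,
\begin{equation}\label{eq:variation}
\sum_{M=1}^\infty\|S_M(\sigma)-S_{M-1}(\sigma)\|\le b^2\operatorname{diam}\Gamma.
\end{equation}
Hence $S:=\lim_MS_M$ exists everywhere and takes values in $\Gamma$.

Fix a play and an interval $I$ as in the statement, and write $N:=|I|$. Let $J\ge0$ be the number of $j\ge1$ with $\tau_j\le N/b$. By assumption, $\tau_{J+1}\ge bN$. As $\lambda$ is continuous, it suffices to prove the required inequality for each $S_M$ with $M>J$. We do this in three steps.

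\emph{Step 1: the good strategies.} By Lemma~\ref{lem:average}, $L_I(F_j)\le\Lambda_I+N/b$ for all $j\ge J$. If $J\ge1$, then \eqref{eq:follow} gives $L_I(G_J)\le L_I(F_J)+5N/b$; if $J=0$, then $G_J=F_J$. So, with $H_J:=G_J$ and $H_j:=F_j$ for $j>J$,
\begin{equation}\label{eq:good}
L_I(H_j)\le\Lambda_I+6N/b\qquad\text{for all }j\ge J.
\end{equation}

\emph{Step 2: the short scales get little weight.} We have $\sum_j1/\tau_j\le2/b$ and $\sum_{j\le J}\tau_j\le2N/b$. Summing \eqref{eq:fee} over $j=1,\ldots,J$, we obtain
\[
\frac1b\sum_{j=1}^J\sum_{n\in I}w_j(\sigma_n)\le L_I(G_0)-L_I(G_J)+\frac{4N}b+\frac Nb\le3N.
\]
Since $1-P_J\le\theta\sum_{j\le J}w_j$, this implies $\sum_{n\in I}(1-P_J(\sigma_n))\le3N/b$. Now write
\[
S_M=\sum_{j=1}^J(P_{j-1}-P_j)G_j+P_JU,\qquad
U:=\sum_{j=J+1}^M(Q_{j-1}-Q_j)G_j+Q_MG_M,
\]
where $Q_j:=\prod_{i=J+1}^j(1-\theta w_i)$. As $\lambda$ is convex with values in $[0,1]$,
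\begin{equation}\label{eq:short}
L_I(S_M)\le L_I(U)+3N/b.
\end{equation}

\emph{Step 3: the long scales have almost constant weights.} Given $\sigma$, generate a random index as follows, using independent coins. Start from the index $J$. For $j=J+1,\ldots,M$ in turn, replace the current index by $j$ with probability $w_j(\sigma)$, and then stop with probability $\theta w_j(\sigma)$. Let $p_j(\sigma)$ be the probability that the final index is $j$.

The stopping coins are independent of the replacement coins. So, given that the last stage performed is $j$, the mean of $H_i(\sigma)$ over the final index $i$ is $G_j(\sigma)$. Consequently
\[
U(\sigma)=\sum_{j=J}^Mp_j(\sigma)H_j(\sigma).
\]
Let $n_0:=\min I$ and $n\in I$. Run the procedure for $\sigma_n$ and for $\sigma_{n_0}$, generating corresponding coins from the same uniform random variables. By \eqref{eq:slow}, the two final indices differ with probability at most
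\[
(1+\theta)\sum_{j>J}|w_j(\sigma_n)-w_j(\sigma_{n_0})|
\le2\sum_{j>J}\frac{2N}{\tau_j}\le\frac{8N}{\tau_{J+1}}\le\frac8b.
\]
By convexity and $0\le\lambda\le1$, therefore,
\[
\lambda(U(\sigma_n),y_n)\le\sum_{j=J}^Mp_j(\sigma_{n_0})\lambda(H_j(\sigma_n),y_n)+\frac8b.
\]
Summing over $n\in I$ and using \eqref{eq:good} gives $L_I(U)\le\Lambda_I+14N/b$. Together with \eqref{eq:short}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
For $i=1,\ldots,b$, let $S^{(i)}$ be given by Lemma~\ref{lem:scales} with $\tau_j:=b^{\,i+(j-1)b}$. Their average $S$ is of the first Baire class. Each power of $b$ occurs in at most one of these $b$ sequences, and $(|I|/b,\,b|I|)$ contains at most two powers of $b$. So all but at most two of the $S^{(i)}$ satisfy the inequality of Lemma~\ref{lem:scales} on $I$. The exceptional ones lose at most $|I|$ each, and convexity gives $L_I(S)\le\Lambda_I+17|I|/b+2|I|/b$.
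\end{proof}

\subsection*{Completing the proofs}

To prove Theorem~\ref{thm:pool} we need a strategy $A$ that competes with every $A_k$ started at any later time. We use the known device of exponential weights with a steady inflow of new experts \cite{HW,HS}. Let
\[
\eta:=\frac{8\epsilon}{1+\delta},\qquad\alpha:=\frac{\delta\epsilon^2}{2}.
\]
The experts on round $n\ge1$ are the pairs $(k,s)$ with $0\le s<n$. Expert $(k,s)$ predicts $A_k(\sigma_n,n-s)$; call its loss $l_n(k,s)$. Define probability weights by $v_1(k,0):=q_k$ and
\[
v_{n+1}(k,s):=(1-\alpha)\frac{v_n(k,s)e^{-\eta l_n(k,s)}}{Z_n}\quad(s<n),\qquad
v_{n+1}(k,n):=\alpha q_k,
\]
where $Z_n:=\sum_{k,s}v_n(k,s)e^{-\eta l_n(k,s)}\in[e^{-\eta},1]$. Put
\[
A(\sigma_n,n):=\sum_{k,s}v_n(k,s)A_k(\sigma_n,n-s)\in\Gamma.
\]
Since $v_n(k,s)\le e^{\eta n}q_k$, these series converge uniformly for each $n$. By induction on $n$, the weights and $A(\cdot,n)$ are continuous.

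Jensen's inequality and Hoeffding's lemma (\cite{CBL}, Lemma 2.2) give
\[
\lambda(A(\sigma_n,n),y_n)\le\sum_{k,s}v_n(k,s)l_n(k,s)\le-\frac{\ln Z_n}\eta+\frac\eta8.
\]
For $s\ge0$ and $I=\{s+1,\ldots,s+N\}$, the update rule gives
\[
1\ge v_{s+N+1}(k,s)\ge\alpha q_k(1-\alpha)^Ne^{-\eta L_I(A_k,s)}\prod_{n\in I}Z_n^{-1}.
\]
Combining the last two displays,
\begin{equation}\label{eq:share}
L_I(A,0)\le L_I(A_k,s)+\Bigl(\frac\eta8+\frac1\eta\ln\frac1{1-\alpha}\Bigr)N+\frac1\eta\ln\frac1{\alpha q_k}.
\end{equation}
Here $\eta/8\le\epsilon-\delta\epsilon/2$, $\eta\ge4\epsilon$, and $\ln\frac1{1-\alpha}\le2\alpha$. So the coefficient of $N$ is at most $\epsilon-\delta\epsilon/4$. Applying \eqref{eq:share} to shifts of the play, we obtain
\[
\Lambda_{\{1,\ldots,N\}}\le L_N(A_k)+\Bigl(\epsilon-\frac{\delta\epsilon}4\Bigr)N+\frac{1+\delta}{8\epsilon}\ln\frac2{\delta\epsilon^2q_k}.
\]
Lemma~\ref{lem:main} with $b\ge76/(\delta\epsilon)$ now proves Theorem~\ref{thm:pool}.

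For Theorem~\ref{thm:universal} we may assume $\epsilon\le1$. As in \cite{V}, choose a uniformly dense sequence $D_1,D_2,\ldots$ of continuous stationary strategies; it exists because $\Sigma$ and $\Gamma$ are compact metrizable spaces. Apply Theorem~\ref{thm:pool} to this sequence with $q_k:=2^{-k}$, $\delta:=1$, and $\epsilon/2$ in place of $\epsilon$. Given $D$, the uniform continuity of $\lambda$ provides a $k$ such that $\lambda(D_k(\sigma),y)\le\lambda(D(\sigma),y)+\epsilon/2$ for all $\sigma$ and $y$. This gives the required inequality for $I=\{1,\ldots,N\}$. Since $S$ and $D$ are stationary, shifting the play gives it for all $I$.

\section{Proof of Theorem \ref{thm:lower}}

The argument adapts the method of random experts (\cite{CBL}, Section 3.7). The extra point is that the shifts of a single strategy can act as independent experts.

Let $\Y:=\{0,1\}$, $\Gamma:=[0,1]$, and $\lambda(\gamma,y):=|\gamma-y|$. Let $\X$ be the Cantor space of binary arrays $x=(x(k,t))_{k,t\ge1}$, and set $A_k(\sigma_n,t):=x_n(k,t)$. Define
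\[
\ell:=\ln\frac K{\epsilon^2},\qquad
M:=\lceil\epsilon^{-2}\rceil,\qquad
N:=\Bigl\lceil\frac{(1-\delta/2)\ell}{8\epsilon^2}\Bigr\rceil.
\]
Asymptotic notation below refers to $\epsilon\to0$ and is uniform in $K$; notice that $\ell\to\infty$.

Generate a random play. The bits $y_n$ and $x_n(k,n+i)$, for $1\le n\le N$, $1\le k\le K$, and $0\le i<M$, are independent and fair. All other bits are $0$. There are finitely many possible plays, so no question of measurability arises.

With the origin of time at $-i$, the strategy $A_k$ loses nothing on rounds $1-i,\ldots,0$. On rounds $1,\ldots,N$ it loses
\[
B_{k,i}:=\#\{n\in\{1,\ldots,N\}:x_n(k,n+i)\ne y_n\}.
\]
Applying \eqref{eq:assumed} to the shifted play and using the stationarity of $S$, we get
\begin{equation}\label{eq:shifted}
L_N(S)\le B_{k,i}+\epsilon(N+M)+c\qquad\text{for all }k\le K,\ 0\le i<M.
\end{equation}

The variable $L_N(S)-N/2$ is a sum of $N$ martingale differences bounded by $1/2$. By Chebyshev's inequality, $L_N(S)\ge N/2-\sqrt N$ with probability at least $3/4$.

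The $KM\ge e^\ell$ variables $B_{k,i}$ are independent and binomial with parameters $(N,1/2)$. The binomial law with parameters $(N,1/2-2\epsilon)$ gives probability at least $3/4$ to the integers within $\sqrt N$ of $N/2-2\epsilon N$. At these integers the logarithm of its likelihood ratio to the former law is at most
\[
Nd+\sqrt N\ln\frac{1+4\epsilon}{1-4\epsilon}=(1-\delta/2+o(1))\ell,
\]
where $d=(8+o(1))\epsilon^2$ is the Kullback--Leibler divergence of the Bernoulli law with parameter $1/2-2\epsilon$ from the fair one. Hence each event
\[
B_{k,i}\le N/2-2\epsilon N+\sqrt N
\]
has probability at least $\frac34e^{-(1-\delta/2+o(1))\ell}$. By independence, at least one of them occurs with probability tending to $1$.

For small $\epsilon$ there is therefore a play on which one of these events occurs and $L_N(S)\ge N/2-\sqrt N$. On this play \eqref{eq:shifted} gives
\[
c\ge\epsilon N-2\sqrt N-\epsilon M=(1-\delta/2-o(1))\frac\ell{8\epsilon},
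\]
as required.

\section{Proof of Theorem \ref{thm:exact}}

We borrow the idea of choosing representatives of pasts from Hardin and Taylor \cite{HT}. Let $W$ be Vovk's continuous CS universal strategy. If a stationary strategy $S$ satisfies, on some play,
\begin{equation}\label{eq:agree}
S(\sigma_n)=W(\sigma_n,n-s)\quad\text{for some }s\in\mathbb{Z}\text{ and all }n>s,
\end{equation}
then it satisfies \eqref{eq:universal} with $\epsilon=0$ on that play. Indeed, we can apply the guarantee of $W$ to the shifted play, and finitely many rounds do not affect the upper limit.

Let $T:\Sigma\to\Sigma$ delete the last observation and the last signal, so that $T\sigma_{n+1}=\sigma_n$. Call $\sigma$ and $\sigma'$ equivalent if $T^a\sigma=T^{a'}\sigma'$ for some $a,a'\ge0$. All histories of a play belong to one class, so we can define $S$ class by class. On the classes disjoint from $\Pi$ we use the strategy of Theorem~\ref{thm:universal}. Let $O$ be a class meeting $\Pi$.

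Suppose first that $O$ contains no periodic point of $T$. Choose $\rho\in O$. For $\sigma\in O$ put $h(\sigma):=a-a'$, where $T^a\sigma=T^{a'}\rho$. This is well defined because the points $\rho,T\rho,T^2\rho,\ldots$ are distinct. Along any play in $O$ we have $h(\sigma_{n+1})=h(\sigma_n)+1$. So
\[
S(\sigma):=W\bigl(\sigma,\max(h(\sigma),1)\bigr)
\]
satisfies \eqref{eq:agree}.

Now suppose that $O$ contains a periodic point. Its periodic points then form one finite cycle $O_0$. For $\sigma\in O\setminus O_0$, let $h(\sigma)$ be the least $a$ with $T^a\sigma\in O_0$, and put $S(\sigma):=W(\sigma,h(\sigma))$. For $\sigma\in O_0$ there is exactly one extension $(\sigma,y,x)\in O_0$; let $S(\sigma)$ minimize $\lambda(\cdot,y)$ for this $y$. If all histories of a play in $O$ belong to $O_0$, then $S$ suffers the least possible loss on every round. Otherwise there is a last $s$ with $\sigma_s\in O_0$. Then $h(\sigma_n)=n-s$ for $n>s$, and \eqref{eq:agree} holds.

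This proves the first statement. Each class is a countable union of closed sets $\{\sigma:T^a\sigma=T^{a'}\rho\}$, and in both cases $h$, and hence $S$, is Borel on the class. If $\Pi$ is countable, we have modified a Borel strategy on only countably many classes, and so $S$ is Borel.

\section{Proof of Theorem \ref{thm:negative}}

Let $S$ be a stationary strategy and $0<\kappa'<\kappa$. The open sets $\{\gamma:e(\gamma,y)>\kappa'\}$, $y\in\Y$, cover $\Gamma$. Choose a finite $Y\subseteq\Y$ indexing a subcover, and fix $x\in\X$. Let $\Omega\subseteq\Sigma$ be the compact set of histories whose signals all equal $x$ and whose observations lie in $Y$. We identify them with left-infinite words over $Y$ and write $[v]$ for the set of those ending in a finite word $v$. The sets
\[
E_y:=\{\sigma\in\Omega:e(S(\sigma),y)>\kappa'\},\qquad y\in Y,
\]
cover $\Omega$.

\begin{lemma}\label{lem:periodic}
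Suppose all signals of a play equal $x$ and the sequence $y_1,y_2,\ldots$ is eventually periodic. Then $e(D(\sigma_n),y_n)\to0$ for some continuous stationary $D$.
\end{lemma}

\begin{proof}
Let $\bar y_n$ and $\bar\sigma_n$ be the observations and histories of the periodic play that agrees with the given one for large $n$. The $\bar\sigma_n$ take finitely many values, and $\bar\sigma_n$ determines $\bar y_n$. Using a partition of unity and the convexity of $\Gamma$, choose a continuous $D$ such that $D(\bar\sigma_n)$ minimizes $\lambda(\cdot,\bar y_n)$ for all $n$. The distance between $\sigma_n$ and $\bar\sigma_n$ tends to $0$, so the claim follows by uniform continuity.
\end{proof}

For (a), take $\kappa'\in(\epsilon,\kappa)$. If $S$ is continuous, the sets $E_y$ are open in $\Omega$. By compactness there is an $m$ such that each $[v]$ with $v\in Y^m$ is contained in some $E_{y(v)}$. Start from any past in $\Omega$, and let Reality choose $y_n:=y(y_{n-m}\ldots y_{n-1})$. These observations are eventually periodic, and $e(S(\sigma_n),y_n)>\kappa'$ for all $n\ge1$. By Lemma~\ref{lem:periodic}, the left-hand side of \eqref{eq:universal} is at least $\kappa'>\epsilon$ for some $D$.

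For (b), take $\kappa':=\kappa/2$. If $S$ is Borel, each $E_y$ has the Baire property, and one of them is non-meager in $\Omega$. That $E_y$ is comeager in some $[v]$. For each finite word $u$, the map $\sigma\mapsto\sigma uv$ is a homeomorphism of $\Omega$ onto an open subset of $[v]$. Hence, for a comeager set of $\sigma\in\Omega$, we have $\sigma uv\in E_y$ for all $u$.

Take such a $\sigma$ as the past, and let Reality continue with $vyvyvy\ldots$\,. On the round following each block $v$ we have $e(S(\sigma_n),y_n)>\kappa/2$, and $e\ge0$ on the other rounds. By Lemma~\ref{lem:periodic}, the left-hand side of \eqref{eq:universal} is at least $\kappa/(2|v|+2)>0$ for some $D$.

\section{Proof of Theorem \ref{thm:general}}\label{sec:proof-general}

\subsection*{The compact randomized case}

Let $f_1,f_2,\ldots$ be dense in the unit ball of $C(\Gamma)$. The map $\mu\mapsto(2^{-i}\int f_i\,d\mu)_{i\ge1}$ is an affine homeomorphism of $\PPP(\Gamma)$ onto a compact convex subset of $\ell^2$. The expected loss $\int\lambda(\gamma,y)\,\mu(d\gamma)$ is continuous in $(\mu,y)$ and affine in $\mu$. So, after rescaling, the game with prediction space $\PPP(\Gamma)$ satisfies the standard conditions.

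Apply Theorem~\ref{thm:universal} to this game if $\epsilon>0$, and Theorem~\ref{thm:exact} if $\epsilon=0$. The strong law of large numbers for uniformly bounded independent variables lets us replace expected losses by realized ones. This proves (a).

\subsection*{Restricting the predictions}

The following truncation is a variant of the one in \cite{V}, Sections 5 and 6. Fix $\gamma_0\in\Gamma$. For a non-empty compact $Y\subseteq\Y$, let
\[
\psi(\gamma):=\min_{y\in Y}\lambda(\gamma,y),\qquad M:=\max_{y\in Y}\lambda(\gamma_0,y).
\]
The function $\psi$ is continuous. Covering $Y$ by finitely many neighborhoods from the definition of largeness at infinity, we see that its sublevel sets are compact. Let $M'$ be the maximum of $\lambda$ on $\{\psi\le M+1\}\times Y$, and put
\[
\Gamma_Y:=\{\gamma:\lambda(\gamma,y)\le M'\text{ for all }y\in Y\}.
\]
This set is compact, it contains $\{\psi\le M+1\}$ and hence $\gamma_0$, and in case (b) it is convex.

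Let $f(\gamma)$ be the point of $[0,1]$ nearest to $M+1-\psi(\gamma)$. If $f(\gamma)>0$, then $\gamma\in\Gamma_Y$. If $f(\gamma)<1$, then $\lambda(\gamma_0,y)<\lambda(\gamma,y)$ for all $y\in Y$. Given a continuous stationary $D$, define $D'$ as follows.
\begin{itemize}
\item In case (b), $D':=f(D)D+(1-f(D))\gamma_0$.
\item In case (c), $D'(\sigma)$ is the law of the prediction obtained by drawing $d\sim D(\sigma)$, keeping it with probability $f(d)$, and otherwise replacing it by $\gamma_0$.
\end{itemize}
In both cases $D'$ is a continuous stationary strategy for the prediction space $\Gamma_Y$. For continuity in case (c), notice that, for $g\in C(\Gamma_Y)$, the function $fg+(1-f)g(\gamma_0)$, with $fg:=0$ outside $\Gamma_Y$, is bounded and continuous on $\Gamma$. For observations in $Y$, the loss of $D'$ never exceeds that of $D$; in case (c) this holds surely under the coupling just described.

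For non-empty compact $X\subseteq\X$ and $Y\subseteq\Y$, fix an $\epsilon$-universal stationary strategy $S_{X,Y}$ for the game with spaces $X$, $Y$, and $\Gamma_Y$. It exists by Theorems \ref{thm:universal} and \ref{thm:exact} and part (a), and we choose it Borel if $\epsilon>0$. By the previous paragraph, on plays in $X\times Y$ it satisfies the required inequality against all continuous stationary $D$ of the original game.

\subsection*{Reading the compact sets off the past}

A locally compact metric space is a disjoint union of open $\sigma$-compact subspaces (\cite{E}, Theorems 5.1.3 and 5.1.27). In each of these pieces fix an increasing sequence of compact sets whose interiors cover the piece. A non-empty precompact set $E$ meets finitely many pieces. In each of them take the first compact set of the sequence that contains the corresponding part of $E$, and call the union of these sets the \emph{hull} of $E$. The hull is compact, contains $E$, increases with $E$, and is its own hull. The subsets of a given compact set have only finitely many different hulls.

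If the signals and the observations in $\sigma$ form precompact sets, let $X(\sigma)$ and $Y(\sigma)$ be their hulls, and put
\[
S(\sigma):=S_{X(\sigma),Y(\sigma)}(\sigma).
\]
On all other histories let $S$ predict $\gamma_0$. This strategy is stationary.

On a play with precompact sets of signals and observations, the hulls $X(\sigma_n)$ and $Y(\sigma_n)$ increase and take finitely many values. So they eventually equal some $X$ and $Y$. The whole play lies in $X\times Y$, and $S$ agrees with $S_{X,Y}$ on all but finitely many rounds $n\ge1$. Hence $S$ is $\epsilon$-universal.

Finally, on $(X\times Y)^\infty\times X$ with $X$ and $Y$ compact, only finitely many hulls occur. For a hull $X'$, the condition $X(\sigma)\subseteq X'$ says that all signals in $\sigma$ lie in $X'$, and so it defines a closed set. The same is true of observations. Thus $X(\sigma)$ and $Y(\sigma)$ are constant on each member of a finite Borel partition, and $S$ is Borel there when $\epsilon>0$.

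\section{Stationarity and memory}\label{sec:discussion}

Theorem~\ref{thm:pool} gives formal support to Vovk's thesis that stationary strategies suffice even in non-stationary environments. Whatever a continuous strategy does with its clock, a stationary strategy does as well up to $\epsilon$ per round and a constant. By Theorem~\ref{thm:negative}(a), this is false if the stationary strategy must be continuous.

Section 7 of \cite{V} sketches a negative result for continuous strategies, based on a self-map of $\Gamma$ without fixed points. By Schauder's theorem no continuous such map exists on a compact convex $\Gamma$. Theorem~\ref{thm:negative}(a) covers this case and gives the exact threshold $\kappa$.

Every continuous stationary strategy is a uniform limit of strategies with finite memory: replace the remote past by a fixed sequence. So the predictions in Theorems \ref{thm:universal} and \ref{thm:pool} are limits, for every history, of approximations that look at finite portions of the past. By \eqref{eq:variation}, the approximations can be chosen with uniformly bounded total movement.

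\subsection*{Individual sequences}

The closest earlier positive results that we know concern finite recall. Foster and Hart \cite{FH} constructed stationary finite-recall procedures for on-line linear regression and smooth calibration, and their use of discounting is similar to ours in Lemma~\ref{lem:merge}. Schneider and Vodrahalli \cite{SV} obtained the optimal per-round regret, of order $\sqrt{(\log K)/m}$, for stationary strategies with recall $m$ competing with $K$ actions. In both papers the recall is tuned to the complexity of the benchmark class. The proof of Theorem~\ref{thm:negative}(a) uses continuity only on $\Omega$, so it applies to every stationary strategy that depends on a bounded number of Reality's last moves. None of them is $\epsilon$-universal for any $\epsilon<\kappa$.

Bounds valid on all intervals are familiar from work on tracking and adaptive regret \cite{HW,HS}, and Kapralov and Panigrahy \cite{KP} used a chain of two-expert merges at different time scales. Those algorithms start from an initial state on a known first round. The difficulty addressed by Lemma~\ref{lem:scales} is that there is no first round and there are infinitely many scales.

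Later work on universal consistency, such as \cite{H,BJ}, competes with measurable prediction rules under conditions on the signals. Its algorithms also count the data from a fixed origin.

\subsection*{Stationary processes}

Ornstein \cite{O}, Algoet \cite{A}, and Morvai, Yakowitz, and Gy\"orfi \cite{MYG} gave estimates from the infinite past that converge to the true conditional distribution, almost surely under every stationary ergodic process. Their limits are stationary strategies, but they can fail badly on individual sequences.

For example, take binary observations and the square loss. For almost every fair-coin past such a strategy predicts $1/2$, both on that past and on all its finite continuations. If Reality continues with $1,1,\ldots$, the regret to the constant prediction $1$ is $1/4=\kappa$ per round.

Ryabko and Ryabko \cite{RR} showed that each fixed binary sequence is predicted, in logarithmic loss, by some stationary process. This is a precursor of the observation that stationary predictors can imitate time-dependent ones.

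\section{Conclusion}\label{sec:conclusion}

The lower bound of Theorem~\ref{thm:lower} relies on competitors that use the clock. We do not know whether, for an infinite sequence of stationary competitors, the factor $\epsilon^{-2}$ under the logarithm in \eqref{eq:pool} can be removed.

\end{document}
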